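# Ratio Modulation of Boost Converters in DC Microgrids with Monotone Loads: Global Convergence without Averaging, and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity-based controllers certify microgrids of boost converters for all lines and filters, but they do so on the averaged model. We determine which static controllers keep such a certificate under pulse width modulation. The switches are ideal, and each load current increases with voltage at a rate bounded away from zero and infinity. We prove that comparing the ratio of inductor current to output voltage with any bounded carrier gives the switched network a unique, globally attracting steady state. This holds for all topologies, filters, switching frequencies and clock phases, with sliding modes allowed. With a latch, convergence holds among the solutions that remain in a region defined by a slope inequality. Conversely, every smooth static duty cycle law that is not a nonincreasing function of this ratio has an unstable periodic solution in some lightly damped two-node microgrid with constant loads. We also obtain a necessary condition for modulators with stable linear compensators, and show that no other modulator, with or without memory, makes the switches incrementally passive.

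## I. INTRODUCTION

A converter in a DC microgrid is designed without knowledge of the network it will join. Passivity suits this situation, because a local property of each unit implies stability for every interconnection.

The resulting certificates usually concern the averaged model. Real converters use Pulse Width Modulation (PWM), and even one modulated boost converter can oscillate subharmonically or chaotically [1]. Averaging theory justifies the model for a fixed network at a sufficiently high switching frequency. In practice the frequency is fixed first and the network is chosen later. We therefore ask which feedback laws are stable in *every* network at a *given* switching frequency.

### A. Literature Review and Main Contributions

Our starting point is the work of Cucuzzella, Lazzari, Kawano, Kosaraju and Scherpen [2]. They show that an averaged boost network is passive, with a Krasovskii storage function, from $\dot u$ to $\dot I_sV-\dot VI_s$. From this they obtain local voltage regulation for unknown loads of positive incremental conductance. Integrating factors for this output, which lead to the ratio $I_s/V$, are used in [3]. Large-signal and sampled-data designs appear in [4], [5]. All of these start from averaged dynamics.

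For switched models, there are local subharmonic criteria [6] and stability tests for a given circuit [7], [8]. The storage function used below is the energy in the increment of Sanders and Verghese [9]. It is known that a Filippov system with contracting modes contracts if its vector field jumps against the normal of the switching surface [10]. Our comparator has this geometry in the energy metric, although its modes need not contract. Sliding on $I_s=cV$ with constant $c$ is known from power gyrators [11]. Testing passivity against lossless resonators goes back to [12], and the loss of converter passivity above the Nyquist frequency is studied in [13].

To our knowledge, the modulators that are stable in all networks have not been classified. The contributions are as follows.

*1) Global convergence:* For strongly monotone loads, the unlatched ratio comparator makes the switched microgrid convergent in the sense of [14]. Lossless inductors, discontinuous conduction, time-varying loads and unsynchronized clocks are allowed (Theorem 1).

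*2) Regulation and latching:* The carrier shape sets the voltage or droop characteristic in the limit of fast switching (Proposition 1). With a latch, a voltage-weighted form of the classical slope rule gives convergence within an operating region (Theorem 2).

*3) Necessity:* At a regular operating point with duty cycle different from $1/2$, stability in all networks forces an identity between two controller gains (Theorem 3). This yields a complete classification of smooth static laws (Corollary 1).

*4) Rigidity:* Among modulators with arbitrary memory, only ratio comparators make the switches incrementally passive (Theorem 4).

### B. Outline

Sections II and III give the model and the objectives. Section IV analyzes the ratio comparator, and Section V proves the converse results. Section VI evaluates the conditions on the converter data of [2], and Section VII concludes.

### C. Notation

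The set-valued step $\mathcal H(s)$ is $\{0\}$ for $s<0$, $[0,1]$ for $s=0$ and $\{1\}$ for $s>0$. We write $s^-=\max\{-s,0\}$, $\operatorname{frac}(s)$ for the fractional part, and $\mathrm j$ for the imaginary unit. Relations involving derivatives or switching signals hold almost everywhere (a.e.).

## II. DC MICROGRID MODEL

The network has node set $\mathcal V$ and resistive-inductive lines with incidence matrix $D$. The nodes in $\mathcal V_c\subseteq\mathcal V$ carry a boost converter. Let $q_i=0$ when the transistor of converter $i$ is on and $q_i=1$ when it is off. The inductor currents $I_s$, node voltages $V$ and line currents $I$ satisfy

$$
\begin{aligned}
L_{si}\dot I_{si}&=V_{si}(t)-R_{si}I_{si}-q_iV_i+\nu_i, && i\in\mathcal V_c,\\
C_i\dot V_i&=q_iI_{si}-I_{li}(t,V_i)+(DI)_i+\lambda_i, && i\in\mathcal V,\\
L\dot I&=-D^\top V-RI.
\end{aligned}\tag{1}
$$

For $i\notin\mathcal V_c$ we set $I_{si}=\lambda_i=0$. The diodes of a converter prevent its output voltage from reversing:

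$$V_i\ge0,\qquad\lambda_i\ge0,\qquad\lambda_iV_i=0,\qquad i\in\mathcal V_c.$$

A bidirectional converter has $\nu_i=0$. A unidirectional one has $I_{si}\ge0$, $\nu_i\ge0$ and $\nu_iI_{si}=0$, which describes discontinuous conduction.

**Assumption 1 (Circuit and loads).** We have $L_{si},C_i>0$ and $R_{si}\ge0$, and $L,R$ are positive diagonal matrices. The sources are measurable, with $0<\underline V_s\le V_{si}(t)\le\overline V_s$. The loads are measurable in $t$, each $I_{li}(\cdot,0)$ is bounded, and for some constants $g,\overline g$,

$$0<g\le\frac{I_{li}(t,v)-I_{li}(t,v')}{v-v'}\le\overline g\qquad(v\ne v').$$

**Remark 1 (ZIP loads).** A constant impedance, current and power (ZIP) load with undervoltage limit $V_{\min}>0$ draws $G_lV+I_l+P_lV/\max\{V,V_{\min}\}^2$. It satisfies Assumption 1 if $P_l\ge0$ and $G_l>P_l/V_{\min}^2$. This is the load condition of [2], imposed down to $V_{\min}$. A ZI load has $P_l=0$, and $I_l$ may have either sign.

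A *trajectory* is a locally absolutely continuous $x=(I_s,V,I)$ that satisfies (1) and the diode conditions for some measurable $\lambda_i$, $\nu_i$ and $q_i\in[0,1]$. Intermediate values of $q_i$ describe sliding modes, and also the averaged model. A *solution* is a trajectory that obeys the control law under discussion.

A constrained coordinate has zero derivative a.e. on the set where it vanishes. Hence $\lambda$ and $\nu$ are bounded by the other terms in (1), and bounded trajectories are Lipschitz.

## III. PROBLEM FORMULATION: STABILITY IN EVERY NETWORK

**Assumption 2 (Available information).** Controller $i$ measures $I_{si}$ and $V_i$ and has its own clock. It does not know the loads, lines, filters or other clocks. For voltage regulation it also knows its source voltage.

A switching circuit has ripple, so convergence to an equilibrium is replaced by the following requirements.

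**Objective 1 (Unique steady state).** In every microgrid satisfying Assumption 1, exactly one solution $\overline x$ is defined and bounded on $\mathbb R$. It is stable and attracts all solutions.

**Objective 2 (Voltage regulation).** For constant sources and loads within the converter ratings, the converter voltages along $\overline x$ tend to prescribed values $V_{di}^*>V_{si}$ as the switching periods tend to zero.

## IV. THE PROPOSED SOLUTION

Let $x,x'$ be trajectories of the same microgrid, and let $\Delta x=x-x'$. Define

$$
S_i=\tfrac12L_{si}\Delta I_{si}^2+\tfrac12C_i\Delta V_i^2,\qquad S=\sum_iS_i+\tfrac12\Delta I^\top L\Delta I,
$$

$$w_i=(q_i-q_i')(I_{si}V_i'-I_{si}'V_i).\tag{2}$$

Terms containing $I_{si}$ are zero for $i\notin\mathcal V_c$.

**Lemma 1 (Passivity property).** *Under Assumption 1,*

$$\dot S_i\le-w_i-R_{si}\Delta I_{si}^2-g\Delta V_i^2+\Delta V_i(D\Delta I)_i,\tag{3}$$

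$$\dot S\le-\sum_i\big(w_i+R_{si}\Delta I_{si}^2\big)-g|\Delta V|^2-\Delta I^\top R\Delta I.\tag{4}$$

*Proof.* The switches contribute

$$-\Delta I_{si}(q_iV_i-q_i'V_i')+\Delta V_i(q_iI_{si}-q_i'I_{si}')=-w_i.$$

The diodes contribute $\Delta V_i\Delta\lambda_i=-V_i\lambda_i'-V_i'\lambda_i\le0$, and likewise $\Delta I_{si}\Delta\nu_i\le0$. Assumption 1 then gives (3). The coupling terms cancel when the line energy is added. ∎

If $x'$ is a smooth trajectory $x$ delayed by $h\to0$, then $S/h^2$ and $-w_i/h^2$ tend to the storage function and supply rate of [2]. Lemma 1 needs no smoothness.

When $R_{si}=0$, (4) contains no damping of $I_{si}$. The next lemma recovers it from the power balance, in which the switches do not appear.

**Lemma 2 (Detectability).** *Let Assumption 1 hold. Let $x,x'$ be bounded on a half-line $J$, forward or backward, with every $w_i^-$ integrable on $J$. Then $\Delta x(t)\to0$ as $|t|\to\infty$ in $J$.*

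*Proof.* By (4), $\Delta V$, $\Delta I$ and $R_{si}\Delta I_{si}$ are square integrable. They are Lipschitz, so they tend to zero.

Consider a converter with $R_{si}=0$. By (3), the bounded function $S_i$ has its derivative bounded above by an integrable function, so it has a limit. By continuity, $\Delta I_{si}$ tends to a constant $e$. The energy $E_i=\frac12L_{si}I_{si}^2+\frac12C_iV_i^2$ satisfies

$$\dot E_i=V_{si}I_{si}-V_i\big(I_{li}(t,V_i)-(DI)_i\big).$$

Thus $\dot E_i-\dot E_i'=V_{si}e+o(1)$. Since $E_i-E_i'$ is bounded and $V_{si}\ge\underline V_s$, we have $e=0$. ∎

For a carrier $c_i$, define the *ratio comparator*

$$q_i\in\mathcal H(\sigma_i),\qquad\sigma_i=I_{si}-c_i(t)V_i.\tag{5}$$

It is a current comparator whose whole threshold, ramp included, is proportional to the output voltage.

**Theorem 1 (Global convergence).** *Let Assumption 1 hold, and let the carriers be bounded and measurable. Then (1), (5) has the following properties.*

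*(i) Every initial state satisfying the diode constraints has a unique forward solution, and $S$ is nonincreasing along any two solutions.*

*(ii) Objective 1 is achieved. If all $R_{si}>0$, then $\dot S\le-2\alpha S$, where $\alpha=\min\{R_{si}/L_{si},\,g/C_i,\,R_k/L_k\}$ over all converters, nodes and lines.*

*(iii) If sources, loads and carriers have a common period, then $\overline x$ has that period. If sources and loads are time invariant and*

$$c_i(t)=\gamma_i(\theta_i+t/T_i)\tag{6}$$

*with $1$-periodic $\gamma_i$, then $\overline x(t)=X\big((\theta_i+t/T_i)_{i\in\mathcal V_c}\big)$ for a continuous function $X$ on the torus.*

*Proof.* (i) Replace the diode conditions by $\lambda_i\in\Lambda(x)\mathcal H(-V_i)$ and, where applicable, $\nu_i\in\Lambda(x)\mathcal H(-I_{si})$. Here $\Lambda(x)=K(1+|x|)$ is chosen to exceed the modulus of the rest of each right-hand side.

The resulting inclusion has nonempty compact convex values and linear growth. It is measurable in $t$ and upper semicontinuous in $x$. Such an inclusion has a forward complete solution from every initial state [15, §7], and measurable selection supplies $q,\lambda,\nu$. A constrained coordinate increases whenever it is negative, so it never becomes negative. This proves existence.

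For two solutions,

$$w_i=(q_i-q_i')(\sigma_iV_i'-\sigma_i'V_i)\ge0.\tag{7}$$

Indeed, $V_i,V_i'\ge0$, and $q_i>q_i'$ implies $\sigma_i\ge0\ge\sigma_i'$. By (4), $S$ is nonincreasing. This gives uniqueness, continuous dependence and stability.

(ii) Put $V_\circ=\underline V_s+\overline V_s$ and

$$W=\tfrac12\sum_iL_{si}I_{si}^2+\tfrac12\sum_iC_i(V_i-V_\circ)^2+\tfrac12I^\top LI.$$

The columns of $D$ sum to zero and $\lambda_i\ge0$. Therefore

$$\dot W\le\sum_{i\in\mathcal V_c}(V_{si}-V_\circ q_i)I_{si}-\sum_i(V_i-V_\circ)I_{li}-I^\top RI.$$

By (5), $(V_{si}-V_\circ q_i)\sigma_i\le-\underline V_s|\sigma_i|$, so

$$(V_{si}-V_\circ q_i)I_{si}\le-\underline V_s|I_{si}|+2V_\circ|c_i|V_i.$$

For some constant $K'$ it follows that

$$\dot W\le-\underline V_s\sum_i|I_{si}|-g|V|^2-I^\top RI+K'(1+|V|).$$

This is at most $-1$ outside a compact set. Hence a compact sublevel set $\Omega\ni0$ of $W$ is forward invariant and absorbs every solution. It depends on the carriers only through their bound.

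Take the solutions starting from $0$ at times $-k$, $k\in\mathbb N$. A subsequence converges at every negative integer. By continuous dependence, the limits lie on one solution $\overline x:\mathbb R\to\Omega$. By (7) and Lemma 2, it attracts every solution. For any other solution bounded on $\mathbb R$, Lemma 2 gives $S\to0$ as $t\to-\infty$. Since $S$ is nonincreasing, $S\equiv0$. The exponential estimate follows from (4).

(iii) Shifting $\overline x$ by a common period gives a bounded solution, which must be $\overline x$.

For (6), let $\overline x^\theta$ be the steady state with phases $\theta$, and put $X(\theta)=\overline x^\theta(0)$. Uniqueness gives the representation. For solutions with different carriers, the calculation in (7) gives $w_i\ge-|c_i-c_i'|V_iV_i'$. Translation is continuous in $L^1_{\rm loc}$, so (4) shows that solutions in $\Omega$ depend continuously on their initial state and on $\theta$, on bounded time intervals.

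If $\theta^k\to\theta$, every subsequence of $\overline x^{\theta^k}$ therefore has a further subsequence converging to a bounded solution on $\mathbb R$ with phases $\theta$. That solution is $\overline x^\theta$, so $X$ is continuous. ∎

In particular, subharmonic, chaotic and coexisting attractors are excluded.

**Remark 2 (Sliding and hysteresis).** The ideal comparator may slide. A comparator with hysteresis or measurement error satisfies $q_i\in\mathcal H(\sigma_i+e_i)$ with $|e_i|\le e$. Comparison with $\overline x$ gives $w_i\ge-e\overline V_i$. If all $R_{si}>0$, then $\limsup S\le\frac{e}{2\alpha}\sup_t\sum_{i\in\mathcal V_c}\overline V_i(t)$.

The carrier shape is still free, and we use it to place the steady state.

**Proposition 1 (Voltage regulation).** *Consider Theorem 1 with time-invariant sources and loads and carriers (6). Let $x^*$ be a constant trajectory with constant $q_i=1-u_i^*\in(0,1)$ and $V_i^*>0$ for $i\in\mathcal V_c$. Suppose that*

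$$\gamma_i\ge I_{si}^*/V_i^*\ \text{ on }(0,u_i^*),\qquad\gamma_i\le I_{si}^*/V_i^*\ \text{ on }(u_i^*,1).\tag{8}$$

*(i) As $\max_iT_i\to0$, we have $\sup_t|\overline x(t)-x^*|\to0$, uniformly in the phases.*

*(ii) Let the converters be bidirectional with $R_{si}=0$, and let $u_i^*=1-V_{si}/V_{di}^*$. Take $\gamma_i=\hat c_i$ on $[0,u_i^*)$ and $\gamma_i=-\hat c_i$ on $[u_i^*,1)$. Then Objective 2 is achieved for all loads with $|I_{si}^*|<\hat c_iV_{di}^*$. Moreover, for all sufficiently small periods, every solution eventually has one pulse per period, and the long-run mean of $V_i$ over the off-intervals is exactly $V_{di}^*$.*

*Proof.* (i) Let $q_i^*(t)$ be $0$ when $\operatorname{frac}(\theta_i+t/T_i)<u_i^*$ and $1$ otherwise. By (8), $q_i^*\in\mathcal H(I_{si}^*-c_iV_i^*)$. As in (7),

$$(\overline q_i-q_i^*)(\overline I_{si}V_i^*-I_{si}^*\overline V_i)\ge0.\tag{9}$$

Suppose the claim fails. Absorbing time shifts into the phases, we find steady states with periods tending to zero whose values at $t=0$ stay away from $x^*$. They lie in $\Omega$ and are uniformly Lipschitz. Along a subsequence they converge locally uniformly, while their signals $q,\lambda,\nu$ converge weakly-$*$ in $L^\infty$.

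The limit $x$ is a bounded trajectory on $\mathbb R$. Since $q_i^*$ converges weakly-$*$ to $1-u_i^*$, (9) gives $w_i\ge0$ for the pair $x,x^*$. Lemma 2 at $-\infty$ and (4) imply $x\equiv x^*$, a contradiction.

(ii) Here $V_i^*=V_{di}^*$ and (8) holds. By (i) and Theorem 1, for small periods every solution eventually satisfies $|I_{si}|<\hat c_iV_i$, and then $q_i=q_i^*$. Since $I_{si}$ is bounded, (1) shows that $q_iV_i$ has mean $V_{si}$. The mean of $q_i$ is $V_{si}/V_{di}^*$. ∎

**Remark 3 (Droop).** At equilibrium, a bidirectional lossless converter has $V^*=V_s/(1-u^*)$ and delivers the current $V_sI_s^*/V^*$. Thus $\gamma(\vartheta)=\psi\big(V_s/(1-\vartheta)\big)/V_s$ realizes any bounded nonincreasing current-voltage characteristic $\psi$, including droop with a current limit.

Many modulators contain a *latch*. Each clock tick sets $q_i=0$, and $q_i=1$ from the first instant at which $\sigma_i\ge0$ until the next tick. We take periodic clocks and right-continuous carriers.

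Fix constants $a_i>0$, $b_i\ge0$ and $0<V_i^{\min}\le V_i^{\max}$. A latched solution on $[0,\infty)$ is called *admissible* if it is bounded and, for every converter and clock interval:

- $V_i^{\min}\le V_i\le V_i^{\max}$;
- $\sigma_i-a_it$ is nondecreasing while $q_i=0$;
- $\sigma_i+b_it$ is nondecreasing while $q_i=1$.

**Theorem 2 (Latched modulation).** *Let Assumption 1 hold, and suppose that*

$$a_iV_i^{\min}>b_iV_i^{\max},\qquad i\in\mathcal V_c.\tag{10}$$

*Then any two admissible solutions converge to each other. If sources, loads, carriers and clocks have a common period $T$, every admissible solution satisfies $x(t+T)-x(t)\to0$.*

*Proof.* Fix a converter and a clock interval. By symmetry, let $x$ turn off at $t_1$ and $x'$ at $t_2\ge t_1$. If there is no turn-off, use the end of the interval.

Outside $[t_1,t_2)$ we have $w_i=0$. Inside, $\sigma_i\ge-b_i(t-t_1)$ and $\sigma_i'\le-a_i(t_2-t)$, so

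$$w_i=\sigma_iV_i'-\sigma_i'V_i\ge a_iV_i^{\min}(t_2-t)-b_iV_i^{\max}(t-t_1).$$

Over the clock interval this gives

$$\int w_i\ge\tfrac12(a_iV_i^{\min}-b_iV_i^{\max})(t_2-t_1)^2,\qquad\int w_i^-\le\tfrac12b_iV_i^{\max}(t_2-t_1)^2.$$

By (4), $\sum_i\int_0^tw_i\le S(0)$ for all $t$, and the incomplete clock intervals contribute a bounded amount. By (10), the numbers $(t_2-t_1)^2$ are therefore summable. Hence $w_i^-$ is integrable and Lemma 2 applies. For the last claim, take $x'=x(\cdot+T)$. ∎

Without voltage ripple, let $m_1$ and $-m_2$ be the current slopes and $m_c\le m_2$ the ramp slope. Then $a=m_1+m_c$ and $b=m_2-m_c$, and (10) becomes the classical rule $m_c>(m_2-m_1)/2$ [16].

## V. NECESSITY OF THE RATIO STRUCTURE

Consider one bidirectional converter with $R_s=0$ and clock period $T$. Let its latched comparator act on

$$\sigma=\Sigma(t\bmod T,I_s,V)+\eta^\top z,\qquad\dot z=Az+b_II_s+b_VV.\tag{11}$$

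Here $\Sigma$ is $C^2$ on $[0,T]\times\mathbb R\times\mathbb R_{>0}$, the matrix $A$ is Hurwitz, and $z$ may be absent. This covers voltage-mode and current-mode control with stable linear compensators.

Each $p=(t_0,I_0,V_0)$ with $0<t_0<T$ and $V_0>0$ defines a $T$-periodic *ideal waveform*. It has $V\equiv V_0$, source $V_s=(1-t_0/T)V_0$, on-interval $[0,t_0)$, a triangular current with $I_s(t_0)=I_0$, and the corresponding periodic $z$. Let $\Phi(p)$ be its value of $\sigma(t_0)$. We call $p$ a *regular operating point* if

$$\Phi(p)=0,\qquad\nabla\Phi(p)\ne0,\qquad\sigma<0\text{ on }[0,t_0),\qquad a:=\dot\sigma(t_0^-)>0.$$

Define the DC current gain and the instantaneous voltage gain by

$$k_I=\partial_{I_s}\Sigma(p)-\eta^\top A^{-1}b_I,\qquad k_V=\partial_V\Sigma(p).$$

**Theorem 3 (Instability).** *Fix $L_s,T>0$. Let $p$ be a regular operating point with $t_0\ne T/2$ and*

$$k_II_0+k_VV_0\ne0.\tag{12}$$

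*Then some microgrid satisfying Assumption 1 has a $T$-periodic solution, arbitrarily close to the ideal waveform, with a Floquet multiplier outside the unit circle. The microgrid consists of this converter, one line and one further node, with a constant source and constant ZI loads.*

*The same holds without the latch if the ideal waveform also has $\dot\sigma(t_0^+)>0$ and $\sigma>0$ on $(t_0,T]$, taking the left limit at $T$.*

*Proof.* In this proof a bar denotes complex conjugation.

*Step 1: A family of microgrids.* For $\omega>0$ with $\omega T\notin2\pi\mathbb Z$, consider

$$
\begin{aligned}
L_s\dot I_s&=V_s-qV,&\dot V&=\varepsilon(qI_s-I_l-\ell V)-Y,\\
\dot U&=Y-\varepsilon\ell U,&\dot Y&=\tfrac12\omega^2(V-U-\ell Y).
\end{aligned}\tag{13}
$$

For $\varepsilon,\ell>0$, this is (1) with node voltages $V,U$, capacitances $1/\varepsilon$ and load conductances $\ell$. The line has current $Y/\varepsilon$, inductance $2\varepsilon/\omega^2$ and resistance $\varepsilon\ell$.

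Prescribe the turn-off instant and the values of $I_s,V$ at that instant by a triple $p'$ near $p$. As unknowns take $V_s$, $I_l$ and the values of $U,Y$ at turn-off. The solution is periodic if $I_s$, $V-U$ and $Y$ return after one period and $qI_s-I_l-\ell(V+U)$ has zero mean.

These are four linear equations, smooth in $(p',\varepsilon,\ell)$. At $\varepsilon=\ell=0$, the pair $(V-U,Y)$ is a nonresonant oscillator and must vanish. The other two equations then determine $V_s$ and $I_l$, and give the ideal waveform. The system is therefore nonsingular for small $\varepsilon,\ell$.

Since $\nabla\Phi(p)\ne0$, the implicit function theorem gives a continuous choice $p'(\varepsilon,\ell)$ for which $\sigma=0$ at turn-off. The sign and transversality conditions persist. We obtain a continuous family of periodic closed-loop solutions, with smooth period maps.

*Step 2: An instability test.* Move the time origin to the turn-off instant, and mark variations by a tilde. Between turn-offs they obey the homogeneous linear equations with the nominal $q$. The first-order advance of the turn-off is

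$$\delta=\frac{\partial_{I_s}\Sigma\,\tilde I_s(0^-)+\partial_V\Sigma\,\tilde V(0^-)+\eta^\top\tilde z(0)}{\dot\sigma(0^-)}.$$

It causes a jump $-V\delta/L_s$ in $\tilde I_s$ and a jump $\varepsilon I_s\delta$ in $\tilde V$.

At $\varepsilon=\ell=0$ the monodromy matrix is block triangular. Its eigenvalues are $1$, $e^{\pm\mathrm j\omega T}$ and those of the $(\tilde I_s,\tilde z)$ block, which does not depend on $\omega$. For $\omega$ outside a discrete set, $\mu=e^{\mathrm j\omega T}$ is thus a simple multiplier, with a Floquet solution in which $\tilde V=e^{\mathrm j\omega t}$. For this solution, let $\zeta$ be the mean of $\tilde I_s(0^-)$ and $\tilde I_s(0^+)$, and set

$$\Pi(\omega)=\operatorname{Re}\big[\bar\delta\,(V_0\zeta-I_0)\big].\tag{14}$$

We claim that $\Pi(\omega)<0$ suffices. For $\ell=0$ and small $\varepsilon>0$, the multiplier $\mu_\varepsilon$ and its Floquet solution vary continuously. The energy

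$$\tilde S=\tfrac12L_s|\tilde I_s|^2+\frac1{2\varepsilon}\Big(|\tilde V|^2+|\tilde U|^2+\frac2{\omega^2}|\tilde Y|^2\Big)$$

is constant between turn-offs. Computing its jump gives

$$(|\mu_\varepsilon|^2-1)\,\tilde S(0^-)=-\operatorname{Re}\big[\bar\delta\,(V\tilde I_s^{\rm mid}-I_s\tilde V^{\rm mid})\big],$$

where "mid" is the mean of the two one-sided values at $0$. The right side tends to $-\Pi(\omega)>0$ as $\varepsilon\to0$. Hence $|\mu_\varepsilon|>1$ for small $\varepsilon$. For fixed $\varepsilon$, this persists for small $\ell>0$.

*Step 3: Computing $\Pi$.* Take $\varepsilon=\ell=0$. Put $\tau=T-t_0$, $\beta=V_0/L_s$ and $\xi=\tilde I_s(0^-)$. Integrating the inductor equation over one period gives

$$(\mu-1)\xi+\beta\delta=-F,\qquad F=\frac1{L_s}\int_0^\tau e^{\mathrm j\omega t}dt=\frac{\sin\omega\tau+\mathrm j(1-\cos\omega\tau)}{\omega L_s}.\tag{15}$$

On $(-T,0)$ we have $\tilde I_s(t)=\xi+L_s^{-1}\int_t^0q(s)e^{\mathrm j\omega s}ds$, and the integral is $O(1/\omega)$. Moreover, $\tilde I_s(t-T)=\mu^{-1}\tilde I_s(t)$ and

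$$\tilde z(0)=\int_0^\infty e^{As}\big(b_I\tilde I_s(-s)+b_Ve^{-\mathrm j\omega s}\big)ds.$$

It follows that

$$a\delta=\kappa(\mu)\xi+B(\omega),\qquad\kappa(\mu)=\partial_{I_s}\Sigma(p)+\sum_{n\ge0}\mu^{-n}\int_{nT}^{(n+1)T}\eta^\top e^{As}b_I\,ds.\tag{16}$$

Here $B$ is continuous and $B(\omega)=k_V+O(1/\omega)$. The function $\kappa$ is real rational and bounded on $|\mu|\ge1$, with $\kappa(1)=k_I$. The determinant of (15), (16) is $a(\mu-1)+\beta\kappa(\mu)$, which is not identically zero.

*Step 4: Choosing $\omega$.* Let $\omega_N=2\pi N/T$. The sequence $e^{\mathrm j\omega_N\tau}$ has both $e^{\pm2\pi\mathrm j\tau/T}$ among its limit points, and $\tau/T\ne1/2$. Hence, for some $s_0>0$, each of $\sin\omega_N\tau\ge s_0$ and $\sin\omega_N\tau\le-s_0$ holds for infinitely many $N$. For these $N$, also $1-\cos\omega_N\tau\ge s_0^2/2$.

Suppose first that $k_I\ne0$. The determinant is nonzero at $\mu=1$, so $\Pi$ extends continuously to $\omega_N$. There $\delta=-F/\beta$ and $\zeta=-k_V/k_I+O(1/\omega_N)$, which gives

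$$\Pi(\omega_N)=\frac{k_II_0+k_VV_0}{k_IV_0}\,\frac{\sin\omega_N\tau}{\omega_N}+O(\omega_N^{-2}).$$

By (12), this is negative for a suitable large $N$. Thus $\Pi<0$ on an interval.

Suppose now that $k_I=0$, so that $k_V\ne0$. Write $\kappa=(\mu-1)\kappa_1$. Then

$$\delta=\frac{B-\kappa_1F}{a+\beta\kappa_1},\qquad\zeta=-\frac F{\mu-1}-\frac{\beta\delta}2\,\frac{\mu+1}{\mu-1}.$$

The last quotient is purely imaginary, so the last term does not contribute to (14). Near $\mu=1$, write $a+\beta\kappa_1\sim\rho(\mu-1)^m$ with real $\rho\ne0$ and an integer $m\ge0$. For $\omega T=2\pi N+h$,

$$\lim_{h\to0}h^{m+1}\Pi(\omega)=-\frac{V_0}\rho\operatorname{Re}\big[\mathrm j^{\,m-1}Z_N\big],$$

where, evaluating at $\omega_N$,

$$Z_N=\overline{(B-\kappa_1F)}\,F=k_VF+O(\omega_N^{-2}).$$

If $m$ is even, the limit is a nonzero multiple of $\operatorname{Im}Z_N$. This is nonzero for suitable large $N$, and $\Pi$ then changes sign with $h$. If $m$ is odd, the limit is a fixed nonzero multiple of $\operatorname{Re}Z_N$, whose sign we can choose through $N$.

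In every case $\Pi<0$ on an interval. That interval contains a frequency to which Steps 1 and 2 apply. ∎

**Remark 4 (Standard controllers).** Condition (12) does not involve the ramp slope. For $I_0\ne0$, it holds for ordinary peak current control. It also holds whenever $k_I\ne0$ and the voltage reaches the comparator only through a low-pass filter. The linearization of the controller in [2] at a nonzero current has $k_I=0$ and $k_V\ne0$, so it satisfies (12) too. The ratio comparator has $k_I=1$ and $k_V=-I_0/V_0$.

We can now classify static laws. A duty cycle law $d(I_s,V)$, implemented by naturally sampled PWM, gives

$$q\in\mathcal H\big(\operatorname{frac}(t/T)-d(I_s,V)\big).\tag{17}$$

**Corollary 1 (Classification).** *Let $T>0$, let $d$ be $C^2$ on $\mathbb R\times\mathbb R_{>0}$, and let $\hat d$ be $d$ clipped to $[0,1]$. For microgrids satisfying Assumption 1 whose converters use (17), the following are equivalent.*

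*(a) $\hat d$ is a nonincreasing function of $I_s/V$ alone.*

*(b) In every microgrid, $S$ is nonincreasing along any two solutions with positive converter voltages, and tends to zero if both are bounded on $[0,\infty)$.*

*(c) No two-node microgrid with one converter, a constant source and constant ZI loads has an unstable periodic solution with positive voltages.*

*Proof.* (a)⇒(b). Suppose that $q>q'$ and $I_s/V<I_s'/V'$ at a time when $\vartheta=\operatorname{frac}(t/T)\in(0,1)$. Then

$$\vartheta\ge\hat d(I_s,V)\ge\hat d(I_s',V')\ge\vartheta.$$

So the monotone function in (a) equals $\vartheta$ on an interval. There are only countably many such values, hence $w_i\ge0$ a.e. Lemmas 1 and 2 give (b).

(b)⇒(c). A solution starting near the periodic one stays near it, because $S$ cannot increase while the converter voltage is positive.

(c)⇒(a). Take $(I_0,V_0)$ with $0<d<1$, and put $t_0=Td(I_0,V_0)$ and $\Sigma=t/T-d$. For large $L_s$, the ideal waveform has $\dot\sigma\ge1/(2T)$ throughout the period. The point is therefore regular, and the conditions for removing the latch hold. Theorem 3 gives

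$$I_0\,\partial_{I_s}d+V_0\,\partial_Vd=0$$

if $d\ne1/2$. The identity also holds where $d=1/2$, since otherwise it would fail at nearby points with $d\ne1/2$.

If $\partial_{I_s}d>0$, the current block in Step 2 has the multiplier $1+\beta\,\partial_{I_s}d/a>1$. This persists for small $\varepsilon,\ell>0$ and contradicts (c). Consequently, the locally Lipschitz function $\hat d$ is constant along rays and nonincreasing in $I_s$. ∎

Finally, we allow arbitrary memory. A *modulator* is any map that assigns a measurable $q:[0,\infty)\to\{0,1\}$ to each continuous signal $(I_s,V)$ with $V>0$. The switches form the two-port $(I_s,V)\mapsto(qV,-qI_s)$. By (2), this two-port is incrementally passive exactly when $\int_0^tw\ge0$ for all $t$ and all pairs of signals.

**Theorem 4 (Rigidity).** *A modulator makes the switches incrementally passive if and only if there is a measurable $c:[0,\infty)\to[-\infty,\infty]$ such that every signal satisfies $q\in\mathcal H(I_s/V-c)$ a.e.*

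*Proof.* Sufficiency follows from $w=VV'(q-q')(I_s/V-I_s'/V')$.

For necessity, take two signals and a continuous function $\phi>0$. Let $q''$ be the response to the third signal $\phi\cdot(I_s+I_s',\,V+V')$, and put $y=I_sV'-I_s'V$. Comparing the third signal with each of the first two gives

$$\int_0^t\phi\,(q-q'')\,y\ge0,\qquad\int_0^t\phi\,(q''-q')\,y\ge0.$$

Adding eliminates $q''$ and leaves $\int_0^t\phi w\ge0$. Since $\phi$ is arbitrary, $w\ge0$ a.e. Thus $I_s/V\le I_s'/V'$ a.e. on $\{q=0,\ q'=1\}$.

For each signal, consider the function equal to $I_s/V$ on $\{q=0\}$ and to $-\infty$ elsewhere. Let $c$ be the essential supremum of this family, which is the supremum of a countable subfamily. Every signal then has $I_s/V\le c$ a.e. on $\{q=0\}$. By the preceding inequality, it has $I_s/V\ge c$ a.e. on $\{q=1\}$. ∎

## VI. NUMERICAL ILLUSTRATION

We evaluate the conditions for the converters of [2], which have $V_s=278$ V, $L_s=1.12$ mH, $C=6.8$ mF and $T=0.25$ ms. We take $R_s=0$. These are calculations, not experiments.

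First consider the latched ratio comparator, with any carrier that is nonincreasing between ticks and satisfies $|c|\le1$ S. Suppose $340\le V\le420$ V, and that the inductor current and the total output current stay within $\pm130$ A. By (1), we may take $a=229$ A/ms and $b=166$ A/ms. Since $229\cdot340>166\cdot420$, condition (10) holds. Bounded solutions that stay within these limits converge to each other in every network satisfying Assumption 1.

Now consider ordinary peak current control at $V_0=380$ V, with any nonnegative compensation slope. Here $\kappa\equiv1$, $B\equiv0$ and $a>\beta/2$. At $\omega=\pi/T$, (15) and (16) give $\zeta=F/2$ and $\delta=\zeta/(a-\beta/2)$. Hence $\Pi<0$ exactly when

$$I_0\,\frac{\pi L_s}{T}\tan\frac{\pi t_0}{2T}>V_0,$$

that is, for peak currents above about $60$ A. At $20$ kW the peak current is about $80$ A. A network of the form (13), with small enough $\varepsilon$ and $\ell$ and a resonance near $2$ kHz, therefore destabilizes this operating point whatever the ramp.

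## VII. CONCLUSIONS

For strongly monotone loads, the ratio comparator gives a switched boost microgrid a unique, globally attracting steady state at every switching frequency. Among smooth static duty cycle laws, the nonincreasing functions of $I_s/V$ are exactly those that no such microgrid can destabilize.

The destabilizing networks are lightly damped, so other laws may be safe when a damping margin is known. The latched result is regional, and the gain identity for dynamic compensators is shown only to be necessary. Loads with negative incremental conductance are not covered.
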